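# Competition Can Sustain Selective Response for GenAI

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative AI (GenAI) draws users away from the human forums that supply its training data. Taitler and Ben-Porat proposed *selective response* as a remedy: GenAI declines some queries so that they reach the forum. They analyzed a monopolist and asked whether competition would undo the remedy through a tragedy of the commons. We show that competition can instead be the reason the remedy is used.

Under linear revenue and their Lipschitz assumption, neither a monopolist nor a set of identical platforms ever declines a query. Suppose instead that one platform always has the most accuracy left to gain, and that some rival has a fixed fraction less. Then every coarse correlated equilibrium has learning loss at most a constant times one plus the optimum, for a broad class of nonlinear revenues. The constant is independent of the horizon and of the forum's appeal. It is polynomial in user sensitivity and in the inverse of the smallest market share.

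For linear revenue and power-law learning curves, such a constant exists if and only if the leading terms of the curves are not all equal. Finally, for a duopoly with linear revenue and ordered, sufficiently gradual learning, we characterize all subgame-perfect equilibria and determine where data generation stops.

## 1 Introduction

Aristotle warned that "that which is common to the greatest number has the least care bestowed upon it." Public Q&A forums appear to confirm the warning. Every GenAI provider can train on them, and every query a provider answers is one that is never posted.

Taitler and Ben-Porat [1] showed that a provider can act on this problem. By declining some queries about a new topic, it sends users to the forum and later learns from their posts. This can raise both its revenue and user welfare. Their model has one provider, an assumption they describe as unrealistic and essential to their analysis. With several providers, a refusal hands users to competitors, and the resulting data helps those competitors too. They therefore raise the possibility that nobody would respond selectively [1, Section 7].

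This concern assumes that providers collectively want the data. Yet a unit of data is a query that no provider answered. If revenue is earned per answer, the industry earns the most when the forum receives the least. Data is worth buying only for a provider that can use it to take users *from another provider*. We show that this motive can produce the socially efficient amount of learning, up to a constant factor.

**Our contribution.** We extend the model of [1] to $n$ platforms that share one Forum. Users who are refused may try a competitor. We measure inefficiency by the *learning loss*: the mass of users sent to Forum plus the cumulative accuracy lost for lack of data.

We first identify when the tragedy occurs. Let $T$ be the horizon and $\beta$ the users' sensitivity to quality.

**Theorem 1.1** (Informal statement of Theorem 3.1). *Assume linear revenue and the Lipschitz condition of [1]. If there is one platform, or if all learning curves are parallel, then always responding is the unique equilibrium. A platform that starts below Forum's quality never exceeds it by more than $\ln(54T)/\beta$.*

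Our main result shows that a small asymmetry reverses this outcome.

**Theorem 1.2** (Informal statement of Theorem 4.1). *Suppose that one platform has the most accuracy left to gain at every data level, and that some rival has at least a $1/\beta$ fraction less. Then every coarse correlated equilibrium has learning loss $O(\beta)\cdot(1+\mathrm{OPT})$. The hidden constant depends only on the smallest market share, the slopes of the revenue functions, and the probability that a refused user posts on Forum.*

This theorem needs no Lipschitz or concavity assumption on the learning curves. In Example 2.2, adding a slightly *worse* competitor to a monopoly raises average welfare from $O(\ln\beta/\beta)$ to $1-O(1/\beta)$.

For learning curves that follow scaling laws [2], we find the exact boundary between the two outcomes.

**Theorem 1.3** (Informal statement of Theorem 5.1). *Assume linear revenue, and let platform $i$ fall short of its limiting accuracy by $(c_i+o(1))D^{-\alpha_i}$ at data level $D$. The price of anarchy in learning loss is bounded uniformly over horizons and Forum visibility if and only if the pairs $(c_i,\alpha_i)$ are not all equal.*

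It follows that Forum can repair a symmetric market of this kind without payments, by giving one platform only a fraction of its data.

Finally, we let platforms react to each other.

**Theorem 1.4** (Informal statement of Theorem 6.3). *Consider two platforms with linear revenue, where refused users post on Forum. Suppose that learning is sufficiently gradual, and that one platform always learns faster and starts with accuracy at least $1/\beta$. In every subgame-perfect equilibrium the slower platform always responds. The time needed to pass a data level is, up to explicit factors, the inverse of the share that the leading platform does not hold.*

### 1.1 Related Work

The interaction of a single GenAI provider with a forum is studied in [1, 3]. Later work considers cooperation and data sharing between GenAI and a human content source [4, 5]. Acemoglu, Kong and Ozdaglar [6] study how AI advice erodes collective knowledge.

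The closest work on competition is by Peyronnet [7]. There, generative search engines with fixed, equal shares choose stationary rates of extraction from a common corpus. Under a concavity condition, symmetric equilibrium extraction is nondecreasing in the number of engines, as in Hardin's tragedy [8]. Our negative results also concern markets in which data leaves shares fixed or nearly so. Our positive results come from the movement of shares. Shared data among competitors is also studied in [9, 10], and free riding on information is central to strategic experimentation [11]. We know of no earlier equilibrium analysis of selective response with several platforms.

That rivalry can motivate investment that a monopolist forgoes is an old idea [12, 13]. The nearest formal analogue is zero-sum persuasion, where competition typically forces full revelation [14, 15]. Our proof of Theorem 5.1 shares two ideas with Ravindran and Cui [15]. Each player can secure its full-information payoff, and a player with an advantage near full information can exploit any shortfall. Information in their setting is free and immediate. Here data costs revenue and time, excess data is also a loss, and the question is one of rates.

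The proof of Theorem 4.1 is a weighted smoothness argument in the sense of Roughgarden [16]. The proof of Theorem 6.3 uses methods from monotone comparative statics [17, 18].

## 2 Model

There are $T$ rounds, $n$ GenAI platforms, and one non-strategic Forum. A unit mass of users arrives in each round.

**GenAI platforms.** Platform $i$ has a continuously differentiable, strictly increasing accuracy function $a_i:[0,\infty)\to[0,1]$ with limit $a_i(\infty)$. As in [1], a strategy is a vector $\mathbf x_i\in[0,1]^T$, where $x_{i,t}$ is the fraction of its queries that it answers in round $t$. The *full response* profile $\bar{\mathbf x}$ has all entries equal to 1.

**Forum.** Forum gives users utility $w^s\in[0,1]$. Its *visibility* $\theta\in[0,1]$ scales their tendency to visit it directly.

**Users.** Fix a data level $D$ and response levels $x\in[0,1]^n$. A user picks Forum or platform $i$ with probabilities proportional to
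$$v_0=\theta e^{\beta w^s},\qquad v_i=e^{\beta a_i(D)x_i},$$
where $\beta\ge1$. A refused user posts on Forum with probability $\rho\in(0,1]$ and otherwise picks again.

Define the weights $\omega_0=v_0$ and $\omega_i=(x_i+\rho(1-x_i))v_i$, and let $Z=\sum_{j=0}^n\omega_j$. Conditioning on the user's last attempt, the proportions served by platform $i$ and by Forum are
$$p_i(D,x)=\frac{x_iv_i}{Z},\qquad z(D,x)=\frac{v_0+\rho\sum_i(1-x_i)v_i}{Z}.$$
Setting $n=\theta=\rho=1$ gives the dynamics of [1].

**Data Accumulation.** Forum's data is public. It starts at $D_1=0$ and grows by $D_{t+1}=D_t+z_t$, where a subscript $t$ denotes the value in round $t$. Hence
$$\sum_{t=1}^T\sum_{i=1}^n p_{i,t}=T-D_{T+1}.\tag{1}$$

**Revenue and Equilibrium.** Platform $i$ earns the undiscounted revenue $U_i=\sum_t r_i(p_{i,t})$. Revenue is *linear* if $r_i(p)=p$ for all $i$.

A *coarse correlated equilibrium* (CCE) is a distribution over profiles such that $\mathbb E\,U_i(\mathbf x)\ge\mathbb E\,U_i(\mathbf x_i',\mathbf x_{-i})$ for every $i$ and every strategy $\mathbf x_i'$. This includes all mixed Nash equilibria. These exist because payoffs are continuous and strategy sets are compact [19].

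**User Welfare.** Welfare is $W=\sum_t w_t$, where $w_t=\sum_i p_{i,t}a_i(D_t)+z_tw^s$.

**Learning Loss.** The *headroom* of platform $i$ is $\Delta_i(D)=a_i(\infty)-a_i(D)$. Let
$$\Delta(D)=\max_i\Delta_i(D),\qquad h(D)=\max_i\Delta_i(D)-\min_i\Delta_i(D).$$
The learning loss and its optimal value are
$$\mathcal L(\mathbf x)=D_{T+1}+\sum_{t=1}^T\Delta(D_t),\qquad \mathrm{OPT}=\min_{\mathbf x}\mathcal L(\mathbf x).$$
The first term penalizes too much data generation and the second penalizes too little.

**Assumptions and Useful Notations.** Under full response, let $\varphi(D)=z(D,\mathbf 1)$ and $P_i(D)=p_i(D,\mathbf 1)$. Then $\varphi$ is nonincreasing and
$$P_i=(1-\varphi)s_i,\qquad\text{where } s_i(D)=\frac{e^{\beta a_i(D)}}{\sum_j e^{\beta a_j(D)}}.$$
Let $\mu=\inf_{i,D}s_i(D)$ be the smallest share of the GenAI market. Always $0<\mu\le1/n$. We make two standing assumptions.

1. Some platform can match Forum: $\max_i a_i(\infty)\ge w^s$. This gives $\varphi(\infty)\le1/2$ and $P_i(\infty)\ge\mu/2$.
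2. Each $r_i$ is nondecreasing and $L_r$-Lipschitz, and for some $\ell_r>0$ we have $r_i(q)-r_i(p)\ge\ell_r(q-p)$ whenever $q\ge\max\{p,\mu/2\}$. We put $\kappa=L_r/\ell_r\ge1$.

The second assumption allows the superlinear revenues $p^k$, $k\ge1$, considered in [1].

Let $w^\infty=\sum_iP_i(\infty)a_i(\infty)+\varphi(\infty)w^s$ be the per-round welfare of a fully trained market. An option that trails the best by $\delta$ has share at most $e^{-\beta\delta}$, so $w^\infty\ge\max_ia_i(\infty)-n/\beta$. Finally, let
$$R=\min_{d\ge0}\{d+T\Delta(d)\}.$$
This is the loss of a planner who can buy data instantly at unit price.

**Lemma 2.1.** *For all $D$, $x$ and $i$:*

- *(a) $z(D,x)\ge\varphi(D)$, with strict inequality unless $x=\mathbf 1$.*
- *(b) If $x_i=1$, then $p_i(D,x)\ge P_i(D)$ and $p_i(D,x)\ge p_i(\infty,x)-\beta\Delta(D)$.*
- *(c) If $x_i=1-1/\beta$, then $z(D,x)\ge\rho(\varphi(D)+P_i(D))/(e\beta)\ge\rho\mu/(3\beta)$.*
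- *(d) $\varphi(D)\le\varphi(\infty)+\beta\Delta(D)$.*

Part (a) and the monotonicity of $\Delta$ give
$$\mathrm{OPT}\ge\max\{R,\;T\varphi(\infty),\;\Delta(0)\}.\tag{2}$$

The *$d$-seeding strategy* plays $1-1/\beta$ in the first $N(d)=\lceil3\beta d/(\rho\mu)\rceil$ rounds and 1 afterwards. By part (c), one platform that uses it ensures $D_t\ge d$ for all $t>N(d)$, whatever the others do.

**Example 2.2.** Let $\beta\ge2$ be an integer, $T=\beta^4$, $w^s=1/\beta$ and $\theta=\rho=1$. Let revenue be linear and $a(D)=1-e^{-D/\beta}$.

Suppose the market consists of one or more platforms with accuracy $a$. Theorem 3.1 gives $W/T=O(\ln\beta/\beta)$ in equilibrium.

Now take two platforms, with $a_1=a$ and $a_2=(1-1/\beta)a$. Here $\mu>1/4$, $\beta h=\Delta$, $R\le\beta\ln T+1$ and $w^\infty=1-O(1/\beta)$. Theorem 4.1 gives $\mathbb E\,W/T\ge1-O(1/\beta)$ in every CCE. Entry by an inferior competitor thus multiplies welfare by $\Omega(\beta/\ln\beta)$.

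## 3 When Selective Response Fails

We call the learning curves *parallel* if $h\equiv0$. This includes a monopoly and a market of identical platforms. In this section we impose Assumption 2.1 of [1].

**Theorem 3.1.** *Suppose that $a_i'\le4/\beta$ for all $i$.*

1. *If the curves are parallel and revenue is linear, then $\bar{\mathbf x}$ is the unique CCE.*
2. *If $n=1$, then every revenue-maximizing strategy $\mathbf x$ satisfies $D_{T+1}(\mathbf x)\le\kappa D_{T+1}(\bar{\mathbf x})$.*
3. *If $a_i(0)\le w^s$, then $a_i(D_t(\bar{\mathbf x}))\le w^s+\ln(54T)/\beta$ for all $t\le T$.*

Part 1 confirms the concern of [1] for symmetric markets, but it also shows that a monopolist behaves the same way. (The instance in Observation 4.3 of [1] has linear revenue and a selective optimum, but it violates the Lipschitz condition.) Part 2 shows that nonlinear revenue increases a monopolist's data by at most the factor $\kappa$. Part 3 describes the harm: once a platform is modestly better than Forum, users leave Forum and learning nearly stops.

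## 4 The Impact of Rivalry on Learning and Welfare

For $\eta\in(0,1]$, we call an instance *$\eta$-rivalrous* if for every $D$,
$$\Delta_1(D)=\Delta(D)\qquad\text{and}\qquad h(D)\ge\frac\eta\beta\,\Delta(D).$$
For example, it suffices that $a_1'\ge a_j'$ for all $j$ and $a_2'\le(1-\eta/\beta)a_1'$. Platform 1 need not be the largest or the most accurate.

**Theorem 4.1.** *Fix an $\eta$-rivalrous instance and let*
$$C=\frac{255\,\kappa^2\beta}{\eta\rho\mu^4}.$$
*Every CCE satisfies*
$$\mathbb E\,\mathcal L\le T\varphi(\infty)+C(1+R)\le(C+1)(1+\mathrm{OPT})$$
*and*
$$\mathbb E\,W\ge Tw^\infty-C(1+R).$$

The constant does not depend on $T$, $w^s$ or $\theta$. The theorem therefore holds even at $\theta=0$, where nobody visits Forum voluntarily and all data comes from refusals. Since $R=o(T)$ for any fixed curves, the average shortfall from $w^\infty$ vanishes as $T$ grows. The total shortfall is $O(\ln T)$ for exponential curves and $O(T^{1/(1+\alpha)})$ when $\Delta(D)=O(D^{-\alpha})$.

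**Proof sketch of Theorem 4.1.** Consider what platform $j$ would gain in one round if data became unlimited and it answered every query, with its rivals' response levels unchanged:
$$\delta_j(D,x)=r_j\big(p_j(\infty,(1,x_{-j}))\big)-r_j\big(p_j(D,x)\big).$$
Seeding realizes these gains at a total cost of $O(1+R)$. In equilibrium, their sum over rounds is therefore no larger than that.

The difficulty is that $\delta_j$ can be negative, because slow learners benefit from scarce data. However, their losses are bounded by a multiple of platform 1's gain. Giving platform 1 extra weight yields the following inequality.

**Lemma 4.2.** *In an $\eta$-rivalrous instance, let $M(D,x)=\sum_j\big(P_j(\infty)-p_j(D,x)\big)^+$. For all $D$ and $x$,*
$$M+\Delta(D)\le\frac{17}{\eta\mu^2\ell_r}\Big(\sum_{j=1}^n\delta_j+\frac{4\kappa}{\mu}\,\delta_1\Big).$$

The left side bounds both the round's excess learning loss and its welfare shortfall. Summing over rounds proves the theorem. ∎

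## 5 A Dichotomy for Scaling Laws

Theorem 4.1 requires the same platform to have the largest headroom throughout. Under linear revenue and scaling laws, only the tails of the curves matter. The curves may cross in any way beforehand.

**Theorem 5.1.** *Assume linear revenue. Fix $n,\beta,\rho,w^s$ and curves with $\Delta_i(D)=(c_i+o(1))D^{-\alpha_i}$ as $D\to\infty$, where $c_i,\alpha_i>0$.*

1. *If the pairs $(c_i,\alpha_i)$ are not all equal, there is a constant $K$ such that $\mathbb E\,\mathcal L\le K\cdot\mathrm{OPT}$ for every $T$, every $\theta\in[0,1]$ and every CCE.*
2. *If they are all equal, then $\mathbb E\,\mathcal L/\mathrm{OPT}\to\infty$ as $T\to\infty$, uniformly over $\theta\le1/T$ and over all CCE.*

Part 2 needs low visibility. If $\theta>0$ is fixed and $T\to\infty$, voluntary visits alone eventually train every platform.

**Proof sketch of Theorem 5.1.** Seeding nearly guarantees platform $i$ the share $s_i(\infty)$, and these shares sum to one. Define
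$$Q(d)=N(d)+T\varphi(d)+T\beta\sup_{D\ge d}h(D).$$

**Lemma 5.2.** *Under linear revenue, $d$-seeding gives platform $i$ at least $s_i(\infty)(T-Q(d))$, whatever the others do. Hence every CCE satisfies $\mathbb E\,D_{T+1}\le Q(d)$ for all $d\ge0$.*

The market's demand for data is thus limited by the *spread* $h$ of the headrooms, while the planner's is governed by their *size* $\Delta$. If the leading terms agree, then $h=o(\Delta)$ and the market produces too little.

Otherwise, some platform holds more than its limiting share at all large data levels. It can seed just enough to enter that range. We show that this deviation increases the data by at most a constant factor and an additive constant. If equilibrium data were scarce, the deviator would then earn more than its rivals' guarantees leave available. ∎

The theorem gives Forum a policy that needs no payments and no knowledge of the scaling parameters.

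**Corollary 5.3.** *Suppose that $n\ge2$ platforms with linear revenue share a curve $a$ that obeys a scaling law. Let platform 1 train on only a fixed fraction $\xi\in(0,1)$ of the data, so that $a_1(D)=a(\xi D)$. Then the expected loss of every CCE is within a constant factor of the optimum of the unrestricted market, uniformly in $T$ and $\theta$.*

## 6 Platforms That React to Each Other

We now let platforms observe all past actions before choosing their response levels. This permits threats and rewards. Under linear revenue, the price of anarchy remains bounded.

**Proposition 6.1.** *In an $\eta$-rivalrous instance with linear revenue, every Nash equilibrium in history-dependent strategies satisfies $\mathbb E\,\mathcal L\le C'(1+\mathrm{OPT})$. The constant $C'$ depends only on $\beta,\eta,\rho$ and $\mu$.*

Our constant $C'$ is exponential in $\beta$, so the proposition is informative mainly for small $\theta$. For two platforms we recover the polynomial constant and describe all subgame-perfect equilibria (SPE).

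**Assumption 6.2.** We have $n=2$, $\rho=1$ and linear revenue. Moreover, $a_1(0)\ge1/\beta$ and $a_2'<a_1'\le1/(7\beta^2)$.

The upper bound says that one round of data changes accuracy only slightly, as happens with frequent retraining. Define
$$u(d)=1-\max\{P_1(d),P_2(d)\},\qquad b(d)=\int_{d+1}^{d+2}(a_1'-a_2').$$

**Theorem 6.3.** *Under Assumption 6.2 an SPE exists, and every SPE has the following properties with probability one.*

1. *Platform 2 always responds, and platform 1 maximizes its revenue against full response.*
2. *If the instance is $\eta$-rivalrous, the bounds of Theorem 4.1 hold.*
3. *For every $d\ge0$, at most $24/(b(d)u(d))$ rounds have $D_t\in[d,d+1)$.*
4. *For every $d\ge0$, if $T\le1/(2u(d))$ then $D_{T+1}<d+2$.*

Parts 3 and 4 do not involve $\mu$, so they also cover markets that one platform comes to dominate. For an integer $k\ge1$, let $u_k$ and $b_k$ be the minima of $u$ and $b$ over $\{0,\dots,k-1\}$. The data reaches $k$ within $24k/(b_ku_k)$ rounds if the horizon is that long. It never reaches $k+1$ if $T\le1/(2u_k)$.

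To interpret this, take $\theta=1$. Define the *lead* as the amount by which the better platform's accuracy exceeds both its rival's accuracy and $w^s$, or zero if it does not. Then $u$ is within a factor of two of $e^{-\beta\cdot\text{lead}}$. A monopolist stalls by the time it leads Forum by about $\ln T/\beta$. Up to the factors above, a duopoly keeps learning until one platform has that lead over Forum *and* its rival.

**Proof sketch of Theorem 6.3.** Against full response, platform 1 faces a control problem in which it buys data by giving up users. We show that its optimal data paths never cross or merge. An extra unit of data today therefore raises both its future revenue and the final data level. By (1), platform 2 recovers less than one user from that unit, while creating it costs at least one. Backward induction gives Part 1. The remaining parts compare platform 1's optimal path with seeding and with full response. ∎

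## 7 Discussion and Future Work

Whether selective response survives competition depends on whether data moves market shares. Under linear revenue, fixed shares lead to too little data even with a single provider. Under the asymmetries we identify, every equilibrium learns at the optimal order, although all data is shared. Equal access to data can therefore be worse for users than unequal access.

Several questions remain. First, we have not optimized the dependence on $\mu$, and Theorem 4.1 is weak when some platform is very small. Second, we do not know whether subgame-perfect equilibria with three or more platforms satisfy a bound polynomial in $\beta$. Third, we kept the learning curves and Forum's quality fixed. Letting platforms choose their technology, or letting Forum price unequal access, would make the asymmetry itself a strategic choice.

## A Proofs Omitted from Sections 2 and 3

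Each weight $\omega_i$ is nondecreasing in $x_i$ and in $D$. Let $\bar Z(D)$ be the value of $Z$ under full response, so that $Z\le\bar Z$. We write $\sigma_j=\omega_j/Z$ for $j=0,\dots,n$. Note that $p_i\le\sigma_i$, with equality when $x_i=1$.

**Proof of Lemma 2.1.** Part (a) and the first claim of (b) follow from $Z\le\bar Z$ and the formulas for $z$ and $p_i$.

Changing the data level from $\infty$ to $D$ multiplies each weight by a factor in $[e^{-\beta\Delta(D)},1]$. Hence $p_i(D,x)\ge e^{-\beta\Delta(D)}p_i(\infty,x)$ and $\varphi(\infty)\ge e^{-\beta\Delta(D)}\varphi(D)$. Since $e^{-y}\ge1-y$, this gives (d) and the rest of (b).

In (c) we have $v_i\ge e^{\beta a_i(D)-1}$, so $z\ge\varphi+\rho P_i/(e\beta)$. Finally, $\varphi+P_i\ge s_i\ge\mu$. ∎

**Proof of Theorem 3.1.** *Part 1.* Write $\bar D_t=D_t(\bar{\mathbf x})$. As in [1, Proposition 4.2],
$$\varphi'=-\beta\varphi\sum_iP_ia_i'\ge-4\varphi(1-\varphi)\ge-1.$$
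Equality requires $\varphi=1/2$, which holds for at most one $D$. So $D+\varphi(D)$ is strictly increasing. Lemma 2.1(a) and induction give $D_t(\mathbf x)\ge\bar D_t$ for all $t$, with $D_{T+1}(\mathbf x)>\bar D_{T+1}$ unless $\mathbf x=\bar{\mathbf x}$. By (1), $\bar{\mathbf x}$ is the unique maximizer of $\sum_iU_i$.

For parallel curves $s_i$ is constant, so $P_i$ is nondecreasing. By Lemma 2.1(b), a platform that always responds earns at least $\sum_tP_i(\bar D_t)=U_i(\bar{\mathbf x})$. Every CCE therefore has $\mathbb E\sum_iU_i\ge\sum_iU_i(\bar{\mathbf x})$, and so it is concentrated on $\bar{\mathbf x}$. A CCE exists, so $\bar{\mathbf x}$ is one.

*Part 2.* With one platform, $p_t=1-z_t$. For an optimal $\mathbf x$,
$$Tr(1)-\ell_rD_{T+1}(\mathbf x)\ge U(\mathbf x)\ge U(\bar{\mathbf x})\ge Tr(1)-L_r\bar D_{T+1}.$$

*Part 3.* Let $y_t=e^{\beta(a_i(\bar D_t)-w^s)}$. Then $y_1\le1$ and $\varphi(\bar D_t)\le\min\{1,1/y_t\}$. Since $e^{4\varphi}\le1+54\varphi$ on $[0,1]$,
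$$y_{t+1}\le y_te^{4\varphi(\bar D_t)}\le y_t+54.$$
Thus $y_t\le54T$ for $t\le T$. ∎

## B Proofs Omitted from Section 4

**Proof of Lemma 4.2.** Evaluate $p_j$ and $\sigma_j$ at $(D,x)$. Put
$$q_j=p_j(\infty,(1,x_{-j})),\qquad g_j=q_j-p_j,\qquad G=\sum_{j=1}^n|g_j|.$$
By Lemma 2.1(b), $q_j\ge P_j(\infty)\ge\mu/2$. In particular, $M\le G$.

*Step 1: platform 1's gain controls all losses.* Pass from $(D,x)$ to $(\infty,(1,x_{-1}))$. This multiplies $\omega_1$ by at least $e^{\beta\Delta_1(D)}$. It multiplies $\omega_j$ by at most $e^{\beta\Delta_j(D)}$ for $j\ge2$, and it leaves $\omega_0$ unchanged. Let $\lambda_j$ be the multiplier of $\omega_j$ divided by that of $\omega_1$. Then $\lambda_j\le1=\lambda_1$.

Let $m$ be a platform with the smallest headroom at $D$. Since $h(D)>0$, we have $m\ne1$. Both $\lambda_0$ and $\lambda_m$ are at most $e^{-\beta h(D)}\le e^{-\eta\Delta(D)}$. As $\eta\Delta(D)\le1$,
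$$\min\{1-\lambda_0,\,1-\lambda_m\}\ge\eta\Delta(D)/2.\tag{3}$$

The new normalized weights are $\hat\sigma_j=\lambda_j\sigma_j/S$, where $S=\sum_{j=0}^n\lambda_j\sigma_j\le1$. Since $q_1=\hat\sigma_1=\sigma_1/S$,
$$g_1\ge q_1-\sigma_1=q_1(1-S)\ge\frac\mu2\sum_{j=0}^n(1-\lambda_j)\sigma_j\ge0.\tag{4}$$

For $j\ge2$, replacing $(1,x_{-1})$ by $(1,x_{-j})$ weakly raises $\omega_j$ and weakly lowers $\omega_1$. Hence $q_j\ge\hat\sigma_j\ge\lambda_j\sigma_j$, and so $-g_j\le(1-\lambda_j)\sigma_j$. By (4),
$$\sum_j(-g_j)^+\le 2g_1/\mu.\tag{5}$$

*Step 2: from proportions to revenue.* If $g_j\ge0$, then $\delta_j\ge\ell_rg_j$, because $q_j\ge\mu/2$. If $g_j<0$, then $\delta_j\ge-L_r|g_j|\ge\ell_r|g_j|-2L_r|g_j|$. By (5) and $\delta_1\ge\ell_rg_1$,
$$\sum_j\delta_j\ge\ell_rG-\frac{4L_r}{\mu}g_1\ge\ell_rG-\frac{4\kappa}{\mu}\delta_1.\tag{6}$$

*Step 3: $G$ controls the headroom.* We claim that $G\ge\eta\mu^2\Delta(D)/16$. This is immediate if $G>\mu/4$. Otherwise $\sigma_m\ge p_m\ge q_m-G\ge\mu/4$, and (3) and (4) give
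$$G\ge g_1\ge\frac\mu2\cdot\frac{\eta\Delta(D)}2\cdot\frac\mu4.$$
Therefore $M+\Delta(D)\le17G/(\eta\mu^2)$, and (6) completes the proof. ∎

**Proof of Theorem 4.1.** Let $d$ attain $R$, and let platform $j$ deviate to $d$-seeding. Its rivals' response levels do not change, and the data is at least $d$ after round $N(d)$. By Lemma 2.1(b), the deviator serves at least $q_{j,t}-\beta\Delta(d)$ users in every later round. In each of the first $N(d)$ rounds it earns at least $r_j(q_{j,t})-L_r$. The equilibrium condition thus gives
$$\mathbb E\sum_t\delta_{j,t}\le L_r\big(N(d)+T\beta\Delta(d)\big)\le\frac{3\beta L_r}{\rho\mu}(1+R).\tag{7}$$
Sum Lemma 4.2 over rounds and use $n+4\kappa/\mu\le5\kappa/\mu$. This yields
$$\mathbb E\sum_t\big(M_t+\Delta(D_t)\big)\le\frac{17}{\eta\mu^2\ell_r}\cdot\frac{5\kappa}\mu\cdot\frac{3\beta L_r}{\rho\mu}(1+R)=C(1+R).\tag{8}$$

We have $0\le z_t-\varphi(\infty)=\sum_j(P_j(\infty)-p_{j,t})\le M_t$. Together with (8) and (2), this proves the bound on $\mathcal L$. For welfare,
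$$w^\infty-w_t=\sum_j(P_j(\infty)-p_{j,t})a_j(\infty)+\sum_jp_{j,t}\Delta_j(D_t)-(z_t-\varphi(\infty))w^s.$$
The right side is at most $M_t+\Delta(D_t)$, so (8) applies again. ∎

## C Proofs Omitted from Section 5

We use the identity
$$s_i(D)=\frac{s_i(\infty)e^{-\beta\Delta_i(D)}}{\sum_js_j(\infty)e^{-\beta\Delta_j(D)}}.\tag{9}$$
Also, $h\le\Delta$ and Lemma 2.1(d) show that a minimizer $d^*$ in the definition of $R$ satisfies
$$Q(d^*)\le\frac{3\beta}{\rho\mu}(1+R)+T\varphi(\infty).\tag{10}$$

**Proof of Lemma 5.2.** By (9), $s_i(D)\ge s_i(\infty)e^{-\beta h(D)}$. After round $N(d)$ we have $D_t\ge d$, so Lemma 2.1(b) gives
$$p_{i,t}\ge(1-\varphi(d))s_i(D_t)\ge s_i(\infty)\Big(1-\varphi(d)-\beta\sup_{D\ge d}h(D)\Big).$$
Summing over rounds gives the guarantee. Summing the guarantees over platforms and applying (1) gives the bound on $\mathbb E\,D_{T+1}$. ∎

**Lemma C.1.** *Let $\mathbf x'$ be obtained from a profile $\mathbf x$ by letting platform $m$ use $d_0$-seeding. Write $D_t=D_t(\mathbf x)$ and $D_t'=D_t(\mathbf x')$. Then $D_t'\le N(d_0)+1+D_t/\mu^2$ for all $t$.*

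**Proof.** The claim is clear for $t\le N(d_0)+1$. Fix a round $t>N(d_0)$, put $y_j=1-x_{j,t}$, and define
$$Y(D)=\sum_{j\ne m}y_je^{-\beta y_ja_j(D)},\qquad \zeta(D)=\varphi(D)+(1-\varphi(D))\rho\mu Y(D).$$
Since $\mu Y\le\mu n\le1$, the function $1-\zeta=(1-\varphi)(1-\rho\mu Y)$ is a product of nonnegative nondecreasing functions. So $\zeta$ is nonincreasing.

Under $\mathbf x$, the bounds $Z\le\bar Z$ and $s_j\ge\mu$ give $z_t\ge\zeta(D_t)$. Under $\mathbf x'$, platform $m$ responds fully, so $Z\ge v_0+e^{\beta a_m}\ge\mu\bar Z$. Evaluating at $D_t'$,
$$z_t'\le\frac{\varphi+(1-\varphi)\rho Y}{\mu}\le\frac{\zeta(D_t')}{\mu^2}.$$
If $D_t'\ge D_t$, then $z_t'\le z_t/\mu^2$, and the claim passes from $t$ to $t+1$. Otherwise $D_{t+1}'<D_t+1$, and the claim at $t+1$ holds directly. ∎

**Proof of Theorem 5.1.** Let $\alpha=\min_i\alpha_i$. All constants below are independent of $T$, $\theta$ and the CCE.

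*Part 1.* Let $\hat c_i=\lim_{D\to\infty}D^\alpha\Delta_i(D)$. These limits are not all equal. Choose $m$ with the smallest one. By (9),
$$s_m(D)-s_m(\infty)=\Big(\beta s_m(\infty)\sum_js_j(\infty)(\hat c_j-\hat c_m)+o(1)\Big)D^{-\alpha}.$$
Hence there are $d_0\ge1$ and $c>0$ such that $s_m(D)\ge s_m(\infty)+cD^{-\alpha}$ for all $D\ge d_0$.

Let $m$ deviate to $d_0$-seeding, and put $N_0=N(d_0)$. Since $\Delta(D)=O((1+D)^{-\alpha})$, Lemma C.1 gives a constant $c'>0$ such that for $t>N_0$,
$$p_{m,t}'\ge s_m(D_t')-\varphi(D_t')\ge s_m(\infty)+c'\Delta(D_t)-\varphi(D_t').$$
The rounds with $D_t'<d^*$ generate at most $d^*+1$ data in total. By Lemma 2.1(a),
$$\sum_t\varphi(D_t')\le d^*+1+T\varphi(d^*)\le Q(d^*)+1.$$
The equilibrium condition for $m$ therefore implies
$$\mathbb E\,U_m\ge s_m(\infty)T-N_0-Q(d^*)-1+c'\,\mathbb E\sum_{t>N_0}\Delta(D_t).$$
By Lemma 5.2, the other platforms together earn at least $(1-s_m(\infty))T-Q(d^*)$. Adding these inequalities and using (1),
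$$\mathbb E\,D_{T+1}+c'\,\mathbb E\sum_{t>N_0}\Delta(D_t)\le2Q(d^*)+N_0+1.$$
The first $N_0$ rounds add at most $N_0$ to $\sum_t\Delta(D_t)$. By (10),
$$\mathbb E\,\mathcal L=O(1+R+T\varphi(\infty)).\tag{11}$$
This is $O(\mathrm{OPT})$ by (2), because $\Delta(0)>0$.

*Part 2.* Put $X=T^{1/(1+\alpha)}$, so that $TX^{-\alpha}=X$. Since $\theta\le1/T$, we have $T\varphi\le e^\beta$. If one platform uses $X$-seeding and the rest respond fully, the loss is at most $2N(X)+T\varphi(X)+T\Delta(X)$. So $\mathrm{OPT}=O(X)$.

The leading terms agree, so $h(D)=o(D^{-\alpha})$. For fixed $\varepsilon>0$, Lemma 5.2 gives
$$\mathbb E\,D_{T+1}\le Q(\varepsilon X)\le\frac{3\beta\varepsilon}{\rho\mu}X+o(X).$$
Thus $\mathbb E\,D_{T+1}=o(X)$. By Markov's inequality, for each $\varepsilon>0$ and all large $T$, we have $D_{T+1}\le\varepsilon X$ with probability at least $1/2$. Hence
$$\mathbb E\,\mathcal L\ge\tfrac12T\Delta(\varepsilon X)=\tfrac12(c_1+o(1))\,\varepsilon^{-\alpha}X.$$
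Since $\varepsilon$ is arbitrary, the ratio tends to infinity. ∎

**Proof of Corollary 5.3.** The restriction multiplies $c_1$ by $\xi^{-\alpha}>1$, so (11) holds in the restricted market. It leaves $\varphi(\infty)$ unchanged and multiplies $R$ by at most $1/\xi$. Now apply (2) to the unrestricted market. ∎

## D Proofs Omitted from Section 6

**Proof of Proposition 6.1.** The guarantee in Lemma 5.2 holds against history-dependent rivals. With $Q=Q(d^*)$, we obtain $\mathbb E\,D_{T+1}\le Q$ and $\mathbb E\,U_1\ge s_1(\infty)T-Q$.

Let $B=(1+\beta)e^\beta/\rho$. Since $v_j\ge1$ for $j\ge1$,
$$\bar Z-Z\le\sum_je^{\beta a_j}\big(1-x_je^{-\beta(1-x_j)}\big)\le(1+\beta)e^\beta\sum_j(1-x_j)v_j\le BzZ.$$
Hence $p_1\le P_1\bar Z/Z\le s_1(D)+Bz$. By (9), $s_1(\infty)/s_1(D)\ge1+\mu\beta h(D)$, so $s_1(D)\le s_1(\infty)-\eta\mu^2\Delta(D)$. Summing over rounds and comparing with the lower bound on $\mathbb E\,U_1$ gives
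$$\eta\mu^2\,\mathbb E\sum_t\Delta(D_t)\le(1+B)Q.$$
The proposition follows from (10) and (2). ∎

### D.1 Platform 1's control problem

Adopt Assumption 6.2, fix $x_2=1$, and write $x=x_1$. Put
$$A=\beta a_1(D)\in[1,\beta],\qquad \sigma=\sigma_1,\qquad \tau=1-\sigma,\qquad \lambda=\frac{v_2}{v_0+v_2},\qquad \varepsilon=\frac1{7\beta}.$$
Then $p_1=x\sigma$ and $p_2=\lambda\tau$. The next data level is $F(D,x)=D+1-p_1-p_2$.

The logarithmic derivative of each nonzero weight with respect to $D$ lies in $[0,\varepsilon]$. Therefore
$$|\partial_D\sigma_j|\le\varepsilon\sigma_j\quad(j=0,1,2),\qquad \partial_DF\ge1-\varepsilon.\tag{12}$$
The derivative of $\ln\frac{P_1}{1-P_1}$ is at least $\beta(a_1'-a_2')$, so $P_1$ is strictly increasing. Also, $p_2$ is decreasing in $x$. With $\chi=x+1/(A\tau)$, differentiation gives
$$\partial_xp_1=A\sigma\tau\chi>0,\qquad \partial_xF=-A\sigma\tau(\chi-\lambda).$$

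Call $(D,x)$ *regular* if $\chi>\lambda$, that is, if $\partial_xF<0$. The quantity $\chi$ is strictly increasing in $x$, and $x=1$ is regular. So the regular actions at $D$ form an interval ending at 1. At a regular point, define the *price of data*
$$\pi(D,x)=-\frac{\partial_xp_1}{\partial_xF}=\frac1{1-\lambda/\chi}.$$

**Lemma D.1.** *Along a differentiable curve $x(D)\in[0,1]$ of regular points on which $F$ is constant, $x$ is strictly increasing and $\pi$ is strictly decreasing.*

**Proof.** Primes denote derivatives along the curve. We have $|\partial_xF|\le\sigma+A\sigma\tau\le1+A/4\le5A/4$. By (12),
$$Ax'\ge\tfrac45(1-\varepsilon)\ge\tfrac{24}{35}.$$
Next, $(\ln\tau)'=\sigma(\lambda\beta a_2'-A'x-Ax')\le\varepsilon-\sigma Ax'$, and $A'/A\le\varepsilon$. It follows that
$$\chi'=x'-\frac{A'/A+(\ln\tau)'}{A\tau}\ge\frac{Ax'-2\varepsilon}{A\tau}\ge\frac{2}{5A\tau}.$$
Since $\chi\le2\beta/(A\tau)$, we obtain $(\ln\chi)'\ge1/(5\beta)>\varepsilon\ge(\ln\lambda)'$. So $\lambda/\chi$ is strictly decreasing, and hence so is $\pi$. ∎

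Define $V_{T+1}=0$ and $V_t(D)=\max_x\{p_1(D,x)+V_{t+1}(F(D,x))\}$. These functions are continuous, so the maxima are attained.

**Lemma D.2.** *Let $t\le T$ and $D<D'$. Let $x$ and $x'$ be optimal in round $t$ at $D$ and $D'$, respectively. Then $V_t(D)<V_t(D')$ and $F(D,x)<F(D',x')$.*

**Proof.** Write $E=F(D,x)$ and $E'=F(D',x')$. By backward induction, $V_{t+1}$ is nondecreasing.

*Step 1: the value increases.* If $F(D',1)\ge E$, then playing 1 at $D'$ serves strictly more users than $x$ does at $D$, and it leaves at least as much data. Otherwise $F(D',x)>E>F(D',1)$, so some $\tilde x>x$ has $F(D',\tilde x)=E$. By (12),
$$p_1(D',\tilde x)-p_1(D,x)=D'-D-\big(p_2(D',\tilde x)-p_2(D,x)\big)\ge(1-\varepsilon)(D'-D)>0.$$
In both cases $V_t(D')>V_t(D)$.

*Step 2: first-order conditions.* Fix an optimal sequence of actions from round $t+1$ and data $E$. Let $J(v)$ be the revenue of this same sequence when started from data $v$. Then $J$ is differentiable, $J\le V_{t+1}$, and $J(E)=V_{t+1}(E)$. So $x$ maximizes $p_1(D,\cdot)+J(F(D,\cdot))$.

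Suppose $x<1$. Then $\partial_xp_1+J'(E)\partial_xF\le0$, which excludes $\partial_xF=0$. The case $\partial_xF>0$ is also impossible, since raising $x$ would increase both revenue and data. Thus every optimal action is regular, and
$$x<1\ \Rightarrow\ J'(E)\ge\pi(D,x),\qquad x>0\ \Rightarrow\ J'(E)\le\pi(D,x).\tag{13}$$
The same statements hold at $(D',x')$.

*Step 3: paths do not cross or merge.* Suppose $E'\le E$. For $(s,v)\in[D,D']\times[E',E]$,
$$F(s,1)\le F(D',1)\le v\le F(s,x).$$
The last inequality is strict unless $(s,v)=(D,E)$. The function $F(s,\cdot)$ is nondecreasing before its regular interval and strictly decreasing on it. Hence there is a unique regular action $\psi(s,v)$ with $F(s,\psi(s,v))=v$. It satisfies $\psi(D,E)=x$ and $\psi(D',E')=x'$, and it is continuously differentiable by the implicit function theorem.

Let $H(s,v)=p_1(s,\psi(s,v))$. Then $\partial_vH=-\pi(s,\psi(s,v))$, which is strictly increasing in $s$ by Lemma D.1. If $E'<E$, integrating gives
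$$H(D',E)-H(D',E')>H(D,E)-H(D,E').$$
However, optimality of $x'$ and $x$ gives
$$H(D',E)-H(D',E')\le V_{t+1}(E')-V_{t+1}(E)\le H(D,E)-H(D,E'),$$
a contradiction.

If $E'=E$, then Lemma D.1 gives $x<x'$ and $\pi(D,x)>\pi(D',x')$. In particular, $x<1$ and $x'>0$. Applying (13) at both points with the same $J$ gives $\pi(D,x)\le J'(E)\le\pi(D',x')$, again a contradiction. ∎

### D.2 Proof of Theorem 6.3

*Part 1 and existence.* We use backward induction. Suppose that in every subgame starting at round $t+1$, platform 2 always responds and platform 1 follows an optimal path, possibly chosen at random. By the accounting behind (1), platform 2's revenue from round $t$ onward is
$$(T-t+1)+D_t-\big[p_{1,t}+V_{t+1}(D_{t+1})+D_{T+1}\big].$$

Fix $x_{1,t}$ and lower $x_{2,t}$ from 1. This weakly decreases $Z$ and strictly increases the numerator of $z_t$. So it weakly increases $p_{1,t}$ and strictly increases $D_{t+1}$. By Lemma D.2, $V_{t+1}(D_{t+1})$ weakly increases. Applying the lemma in each remaining round shows that $D_{T+1}$ strictly increases, whichever optimal continuations are chosen.

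Hence $x_{2,t}=1$ is strictly best against every $x_{1,t}$. Platform 1 must then choose a maximizer in the definition of $V_t$, which completes the induction. The same argument shows that full response by platform 2, together with the largest maximizer for platform 1, admits no profitable one-round deviation. This profile is therefore an SPE.

*Part 2.* Use the notation from the proof of Lemma 4.2. Since $x_2=1$, we have $\sigma_0+\sigma_2\ge\varphi+P_2\ge\mu$. So (3) and (4) give $g_1\ge\eta\mu^2\Delta(D)/4$.

Moreover, $q_1=P_1(\infty)$ and $\hat\sigma_2=P_2(\infty)$. By (4),
$$M\le g_1+(1-\lambda_2)\sigma_2\le3g_1/\mu.$$
Thus $M+\Delta(D)\le7g_1/(\eta\mu^2)$. Platform 1 best responds to full response, so (7) holds for $j=1$ on every optimal path, with $\delta_1=g_1$. This gives (8), from which both bounds follow as before.

*Part 3.* Suppose an optimal path spends $k$ rounds in $[d,d+1)$. These rounds are consecutive. By (12), $1-P_1$ and $1-P_2$ change by a factor of at most $e^{1/7}$ per unit of data. By Lemma 2.1(c), playing $1-1/\beta$ for
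$$N=\left\lceil\frac{2e^{9/7}\beta}{1-P_2(d)}\right\rceil\le\frac{9\beta}{1-P_2(d)}$$
rounds moves any data level in $[d,d+1)$ to at least $d+2$.

If $k>N$, platform 1 could do this in the first $N$ of the $k$ rounds and respond fully in the rest. It would finish with at least $d+2$ data, while the optimal path finishes with less. Since the value functions are nondecreasing, optimality requires
$$kP_1(d+1)\ge(k-N)P_1(d+2).$$
This inequality is trivial if $k\le N$.

Between $d+1$ and $d+2$, the log-odds of $P_1$ grow by at least $\beta b(d)$, and $\beta b(d)\le1/7$. Hence
$$1-\frac{P_1(d+1)}{P_1(d+2)}\ge(1-P_1(d+1))(1-e^{-\beta b(d)})\ge e^{-2/7}(1-P_1(d))\,\beta b(d).$$
Using $9e^{2/7}<12$ and $\min\{P_1,P_2\}\le1/2$, we conclude that
$$k\le\frac{12}{b(d)(1-P_1(d))(1-P_2(d))}\le\frac{24}{b(d)u(d)}.$$

*Part 4.* If the data never reaches $d$, there is nothing to prove. Otherwise, consider the first round in which it is at least $d$. At that round it is below $d+1$, so it suffices to show that less than one further unit is generated.

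Suppose $P_2(d)=1-u(d)$. While $D_t\in[d,d+2]$, we have $z_t\le1-P_2(D_t)\le e^{2/7}u(d)$. The remaining rounds add at most $Te^{2/7}u(d)<1$, so the data stays below $d+2$.

Suppose instead that $P_1(d)=1-u(d)$. By responding fully, platform 1 could serve at least $1-u(d)$ users in each remaining round. Its optimal path serves at least as many in total. Since $z_t\le1-p_{1,t}$, the remaining rounds add at most $Tu(d)\le1/2$. ∎
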